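# The sharp SL(2) support of Gram matrices of well-conditioned binary forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a construction of Harris, a nonnegative binary form of degree $2d$ with harmonics of degree at most $2k$ has a positive semidefinite Gram matrix on the first $k+1$ irreducible $SL(2)$ components. We determine how many leading components are really needed when the minimum of the form on the circle and its top Fourier coefficient are both at least $\eta$ times its mean, where $\log(d/\eta)=o(k^2/d)$. The number is asymptotic to $d-\sqrt{d^2-k^2}$ for $k\le d/\sqrt2$, and to $d-d^2/(2k)$ for $k\ge d/\sqrt2$. The lower bound uses only the hypothesis on the top coefficient, so it is a converse to Harris's correspondence. If $k^2/(d\log d)\to\infty$, the hypotheses hold for all but a vanishing fraction of these forms.

## 1 Introduction

A binary form splits into harmonics under $SO(2)$, and each of its Gram matrices splits into irreducible components under $SL(2)$. The two decompositions interact once the Gram matrix is required to be positive semidefinite (psd). In this work we measure that interaction.

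The psd Gram matrices of binary forms have been studied through their ranks and extreme points [1, 12]. Fawzi, Saunderson and Parrilo [4] relate the Fourier support of a nonnegative function to that of its certificates. Reznick [9] showed that a positive form of degree $2k$, multiplied by $(x_1^2+x_2^2)^{d-k}$, is a sum of even powers of linear forms once $d$ exceeds a constant times $k^2$ times the ratio of its maximum to its minimum on the circle. In that case one $SL(2)$ component suffices.

The closest earlier work is by Harris [5], who treats every $d$. For a nonnegative form of degree $2d$ with harmonics of degree at most $2k$, he constructs a psd Gram matrix on the first $k+1$ components. The count printed in his Corollary 1 is $\lceil k/2\rceil+1$, but the proof through his Lemma 3 gives $k+1$. Example 2 below shows that $k+1$ is the correct worst case when $k\le d/2$.

That example is very degenerate. Away from degeneracy we find a sharp law, which is roughly the following.

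> Let $k$ be much larger than $\sqrt{d\log d}$. If neither the minimum nor the top harmonic of the form is too small, then the number of leading components needed in a psd Gram matrix is asymptotic to $d\,\mu(k/d)$, where
> $$\mu(\kappa)=\begin{cases}1-\sqrt{1-\kappa^2},&0\le\kappa\le 1/\sqrt2,\\[2pt] 1-\dfrac1{2\kappa},&1/\sqrt2\le\kappa\le1.\end{cases}$$

So for these forms the $SO(2)$ support determines, to leading order, how far the $SL(2)$ support must extend. We have $\mu(\kappa)<\kappa/2$ for $0<\kappa<1$, and for $k=o(d)$ the count is about $k^2/(2d)$.

The reason for the two formulas is that each diagonal of such a Gram matrix, in the Fourier basis, is a weighted polynomial on a grid. At $k=d/\sqrt2$ the zeros of the extremal polynomial become as dense as the grid. This saturation phenomenon is due to Rakhmanov [8] and was extended to weights by Dragnev and Saff [2]; see also [7]. We use their ideas and standard methods of weighted approximation [11], but verify directly what we need. Our upper bounds make an approximate certificate exact by inverting a map close to the identity, as in the kernel method of [9, 3].

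Section 2 fixes notation and Section 3 develops the tools. The precise statement and its proof are in Section 4.

## 2 Preliminaries

Throughout, $d\ge2$ and $1\le k\le d$. The letter $C$ denotes an absolute constant that may change from line to line. Constants in $O(\cdot)$ are also absolute. The imaginary unit is $\mathrm i$.

### 2.1 Polynomials

Let $F(2,d)$ be the space of real binary forms of degree $d$. For $p\in F(2,2d)$ write
$$p(\cos\theta,\sin\theta)=\sum_{|l|\le d}\hat p_l\,e^{2\mathrm il\theta}.$$
The terms $\pm l$ make up the harmonic of degree $2l$. We write $\min p$ for the minimum on the unit circle. Let $\mathcal K_{d,k}$ be the set of nonnegative $p\in F(2,2d)$ with $\hat p_0=1$ and $\hat p_l=0$ for $|l|>k$.

The $l$th *diagonal* of a Hermitian matrix $M$ is the sequence $(M_{i,i+l})_i$. We say that $M$ *represents* $p$ if its $l$th diagonal sums to $\hat p_l$ for every $l\ge0$.

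Suppose $p\in\mathcal K_{d,k}$ and $\min p\ge\eta>0$. By the Fejér–Riesz theorem, on the circle $p-\eta$ is the squared modulus of a polynomial of degree at most $k$ in $e^{2\mathrm i\theta}$. Hence $p$ is represented by a matrix $M$, indexed by $0,\dots,k$, with
$$M\succeq\frac{\eta}{k+1}I,\qquad \|M\|_F\le\operatorname{tr}M=1.\tag{1}$$

### 2.2 Representation theory

Let $x^{[d]}=(x_1^{d-i}x_2^i)_{i=0}^d$. A real symmetric matrix $A$ corresponds to the kernel $K(x,y)=(x^{[d]})^TAy^{[d]}$. It is a *Gram matrix* of $p$ if $K(x,x)=p(x)$. Under $SL(2)$ the symmetric matrices decompose as
$$\bigoplus_{j=0}^{\lfloor d/2\rfloor}F(2,2d-4j).$$
The matrix $A$ lies in the summands $j\le m$ exactly when $\Omega^{2m+2}K=0$, where $\Omega=\partial_{x_1}\partial_{y_2}-\partial_{x_2}\partial_{y_1}$ is Cayley's operator. In the notation of [5], this says $\mathcal T^{m+1}(A)=0$.

**Definition 1.** The *depth* of a nonnegative form $p$ is the least $m$ such that $p$ has a psd Gram matrix in the summands $j\le m$.

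Thus $p$ needs $\operatorname{depth}(p)+1$ leading components, and $\operatorname{depth}(p)\le d/2$ always holds. Sums of even powers of linear forms [10] have depth zero.

We say that a sequence $(v_i)_{i=0}^{d-l}$, regarded as an $l$th diagonal, has *weighted degree* at most $N$ if
$$v_i=\binom di\binom d{i+l}P(i)$$
for a polynomial $P$ of degree at most $N$. The next lemma is a finite-dimensional relative of the description of Hankel forms of higher weight in [6].

**Lemma 1.** *We have $\operatorname{depth}(p)\le m$ if and only if $p$ is represented by a Hermitian psd matrix $Q$, indexed by $0,\dots,d$, whose diagonals all have weighted degree at most $2m$.*

*Proof.* Put $z=x_1+\mathrm ix_2$, $\zeta=y_1+\mathrm iy_2$ and $e_i=z^{d-i}\bar z^{\,i}$. Write $K=\sum Q_{ij}e_i(x)\overline{e_j(y)}$. On the circle $e_i\overline{e_{i+l}}=e^{2\mathrm il\theta}$, so $K(x,x)=p(x)$ exactly when $Q$ represents $p$.

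Up to a nonzero constant, $\Omega$ equals $\partial_z\partial_{\bar\zeta}-\partial_{\bar z}\partial_\zeta$. Write $Q_{ij}=\binom di\binom djB_{ij}$. This operator lowers $d$ by one and replaces $B_{ij}$ by $d^2(B_{ij}-B_{i+1,j+1})$. So $\Omega^{2m+2}K=0$ exactly when every diagonal has weighted degree at most $2m+1$.

If $K$ comes from a real psd matrix, then $Q\succeq0$, and symmetry of $K$ gives $Q_{ij}=Q_{d-j,d-i}$. We may therefore replace $P(i)$ by $\frac12(P(i)+P(d-l-i))$, which has degree at most $2m$. Conversely, given $Q$ as in the statement, $\operatorname{Re}K$ is a real symmetric psd kernel. It equals $p$ when $x=y$ and is annihilated by $\Omega^{2m+2}$. ∎

## 3 Building Gram matrices

We give two ways to approximate a sequence by one of low weighted degree. The first acts on the factors of a Gram matrix and so preserves positivity. The second acts on one diagonal at a time and takes advantage of the grid.

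### 3.1 Forms with a multiple root

In this subsection forms are complex, and $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure on the circle. The basis $(e_i)$ is orthonormal.

Let $V_{d,m}$ be the space of forms of degree $d$ divisible by $x_1^{d-m}$. In the basis $(e_i)$ it is spanned by the real vectors with entries
$$\binom{d-m}{i-j}=\binom di\frac{i^{\underline j}\,(d-i)^{\underline{m-j}}}{d^{\underline m}},\qquad 0\le j\le m,\tag{2}$$
where underlined exponents denote falling factorials. So every element of $V_{d,m}$ has coordinates $\binom diP(i)$ with $\deg P\le m$.

**Lemma 2.** *Let $m_0=d-\sqrt{d^2-k^2}$. Let $T\ge4$ satisfy $m_0+T\le d/2$, and put $m=\lfloor m_0+T\rfloor$. Every form $f$ of degree $k$ satisfies*
$$\operatorname{dist}(x_1^{d-k}f,\,V_{d,m})^2\le\exp\Big(-\frac{T^2}{4T+64m_0}\Big)\|f\|^2 .$$

*Proof.* On forms of degree $d$ restricted to the circle, $\partial=\partial_{x_2}$ acts as $d\sin\theta+\cos\theta\,\partial_\theta$. Integration by parts gives its adjoint,
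$$\partial^*h=2d\,x_2h-(x_1^2+x_2^2)\,\partial h .$$
Thus $\partial V_{d,j}\subset V_{d-1,j-1}$ and $\partial^*V_{d-1,j-1}\subset V_{d,j}$. On $V_{d,j}/V_{d,j-1}$ the operator $\partial^*\partial$ is multiplication by $j(2d+1-j)$.

Let $\psi_{d,j}\in V_{d,j}$ be a unit vector orthogonal to $V_{d,j-1}$. (These are homogenized Romanovski polynomials.) By the above, $\partial\psi_{d,j}$ is a multiple of $\psi_{d-1,j-1}$ with squared norm $j(2d+1-j)$. Hence the vectors $\partial^n\psi_{d,j}$ are orthogonal, with
$$\|\partial^n\psi_{d,j}\|^2=\prod_{i=0}^{n-1}(j-i)(2d+1-j-i).$$
The same calculation shows that $\partial$ has squared norm at most $k(k+1)$ on forms of degree at most $k$. Therefore
$$\|\partial^n(x_1^{d-k}f)\|^2\le\|\partial^nf\|^2\le (k(k+1))^n\|f\|^2.$$

Take $n=\lceil T/4\rceil$. For $m<j\le d$ and $i<n$,
$$(j-i)(2d+1-j-i)\ge(d-i)^2-(d-m_0-T)^2\ge k^2+\frac{Td}2\ge k(k+1)\Big(1+\frac T{16m_0}\Big).$$
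The last step uses $Td/4\ge k$ and $k(k+1)\le2k^2\le4dm_0$. Expanding $x_1^{d-k}f$ in the $\psi_{d,j}$ now bounds the squared distance by $(1+T/(16m_0))^{-T/4}\|f\|^2$. The inequality $\log(1+u)\ge u/(1+u)$ finishes the proof. ∎

### 3.2 An explicit equilibrium measure

Fix $0\le c<1$ and $0<b<1-c$, and put
$$\Pi(z)=\big(1-(z+c)^2\big)\big(1-(z-c)^2\big)=z^4-2(1+c^2)z^2+(1-c^2)^2 .$$
Define $\lambda>0$, $\alpha\ge0$ and a function $R$ as follows.

* **Case I:** $\Pi(b)\ge b^4$. With $r=\sqrt{\Pi(b)}-b^2$, let $\lambda^2=2(1+c^2)+2r$, $\alpha=0$ and $R(z)=z^2+r$.
* **Case II:** $\Pi(b)<b^4$. Let $\lambda=(1-c^2)/b$, $\alpha^2=2(1+c^2)-\lambda^2$ and $R(z)=z\sqrt{z^2-\alpha^2}$.

Complex square roots of this kind are taken to be asymptotic to $z$ at infinity. In both cases $\lambda\ge1$ and
$$R(z)^2=\Pi(z)+\lambda^2(z^2-b^2).\tag{3}$$
Putting $z=b$ shows that $\alpha<b$.

Let $\sigma$ be the measure on $[-b,b]$ with density $\omega/\pi\le1/2$, where
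$$\omega(t)=\frac\pi2\quad(|t|<\alpha),\qquad \omega(t)=\arcsin\Big(\lambda\sqrt{\tfrac{b^2-t^2}{\Pi(t)}}\Big)\quad(\alpha\le|t|\le b).$$
Weighted polynomials will decay outside $[-b,b]$ at the rate $\rho=\rho_{c,b}$ given by
$$\phi_{c,b}(t)=\operatorname{arsinh}\Big(\lambda\sqrt{\tfrac{(t^2-b^2)_+}{\Pi(t)}}\Big),\qquad\rho_{c,b}(t)=\int_0^{|t|}\phi_{c,b}\qquad(|t|\le1-c).$$
On this interval $0\le\Pi\le1\le\lambda$. Consequently
$$\omega(t)\ge b-|t|\quad(|t|\le b),\qquad\rho(t)\ge\tfrac14(|t|-b)^2\quad(|t|\ge b).\tag{4}$$

On the strip $|\operatorname{Re}z|\le1-c$ define
$$\Psi(z)=-\frac12\sum_{\pm,\pm}(1\pm c\pm z)\log(1\pm c\pm z),\qquad g(z)=\operatorname{Re}\Psi(z)+\int\log|z-t|\,d\sigma(t)-g_0 .$$
The sum is over all four choices of signs, and $g_0$ is chosen so that $g(b)=0$. The function $g$ is even and satisfies $g(\bar z)=g(z)$.

**Lemma 3.**

1. *The mass of $\sigma$ is $2-\lambda$. For $c=0$ this equals $2\mu(b)$.*
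2. *We have $g\ge0$ on $[-b,b]$, and $g(t)=-\rho(t)$ for $\alpha\le|t|\le1-c$.*
3. *The value $g(t+\mathrm iy)$ is nondecreasing in $|y|$. If $|t|\le b-2h$ and $|y|\le h$, then $g(t+\mathrm iy)\ge h|y|/2$.*

*Proof.* Let $\Delta(z)=R(z)+\lambda\sqrt{z^2-b^2}$ off $[-b,b]$. By (3), $\Delta(z)\Delta(-z)=\Pi(z)$. Since $\Delta>0$ on $(b,\infty)$, its zeros are exactly those of $(1+z)^2-c^2$, with multiplicity. The complement of $[-b,b]$ in the Riemann sphere is simply connected, so
$$H(z)=\log\frac{(1+z)^2-c^2}{\Delta(z)}$$
has a holomorphic branch there that vanishes at infinity. It satisfies $zH(z)\to2-\lambda$.

The boundary values of $\Delta$ from above are
$$\sqrt{\Pi(t)}\,e^{\mathrm i\omega(t)}\quad(\alpha\le|t|\le b),\qquad \mathrm i\Big(\lambda\sqrt{b^2-t^2}+t\sqrt{\alpha^2-t^2}\Big)\quad(|t|<\alpha).$$
By (3), the last bracket is positive, and it is at least $\sqrt{\Pi(t)}$ for $t\ge0$. So $H$ extends continuously to the upper side of the cut, with imaginary part $-\omega$. Cauchy's formula gives $H(z)=\int d\sigma(t)/(z-t)$, and the mass is $2-\lambda$. For $c=0$, Case I is $b\le1/\sqrt2$ with $\lambda=2\sqrt{1-b^2}$, and Case II has $\lambda=1/b$. This proves part 1.

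On the real axis,
$$g'(t)=\Psi'(t)+\operatorname{Re}H(t)=\log\frac{\sqrt{\Pi(t)}}{|\Delta(t)|}.$$
This is nonpositive on $(0,\alpha)$, zero on $(\alpha,b)$, and equal to $-\phi_{c,b}$ on $(b,1-c)$. Part 2 follows.

For $y>0$ we have $\operatorname{Im}\Psi'(t+\mathrm iy)\le0$, so
$$\partial_yg(t+\mathrm iy)\ge-\operatorname{Im}H(t+\mathrm iy)=\frac1\pi\int\frac{y\,\omega(s)}{(t-s)^2+y^2}\,ds\ge0.$$
If $|t|\le b-2h$ and $y\le h$, then $\omega\ge h$ on $[t-y,t+y]$ by (4). That interval carries half of the Poisson kernel, which proves part 3. ∎

When $c=0$ we write $\phi_b$ and $\rho_b$.

### 3.3 Interpolating a diagonal

Now let $c=l/d$. Index the $l$th diagonal by the grid
$$L=\{(2i+l-d)/d:\ 0\le i\le d-l\}\subset[-(1-c),1-c].$$
Put $s_i=(2i-d)/d$. The entry $(i,i+l)$ sits at the grid point $t$ with $s_i=t-c$ and $s_{i+l}=t+c$. The function
$$w(z)=4^{-d}\,d!^2\Big/\prod_{\pm,\pm}\Gamma\big(1+\tfrac d2(1\pm c\pm z)\big)$$
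equals $4^{-d}\binom di\binom d{i+l}$ at that point. It is holomorphic and has no zeros in the strip $|\operatorname{Re}z|\le1-c$.

Let $\Phi(t)=d\cdot\sigma((-\infty,t])$ and $|u|_*=(|u|^2+d^{-2})^{1/2}$. Suppose that $Z\subset[-1,1]$ is a multiset whose counting function $\#\{s\in Z:s\le t\}$ is $\Phi(t)+O(1)$. Then, for $z$ in the strip with $|\operatorname{Im}z|\le1$,
$$|w(z)|\prod_{s\in Z}|z-s|_*=d^{O(1)}e^{d(g(z)+g_0)}.\tag{5}$$
This follows from three estimates.

* Stirling's formula gives $\log|w|=d\operatorname{Re}\Psi+O(\log d)$.
* On $[-1,1]$ the function $s\mapsto\log|z-s|_*$ has absolute value and total variation $O(\log d)$. By integration by parts, its sum over $Z$ is $d\int\log|z-s|_*\,d\sigma(s)+O(\log d)$.
* Removing the star in this last term costs $O(1)$, because $\sigma$ has density at most $1/2$.

We may also remove the stars in (5) from factors belonging to distinct grid points at distance at least $1/d$ from $z$. Indeed, over such points $\sum(d|z-s|)^{-2}=O(1)$.

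Call $t\in L$ a *node* if the interval $(\Phi(t-1/d),\Phi(t+1/d)]$ contains an integer. These intervals have length at most $1$. So the set $Z$ of nodes has $\lfloor d(2-\lambda)\rfloor$ elements, and (5) applies to it. Put $W(z)=e^{-dg_0}w(z)\prod_{s\in Z}(z-s)$. For a function $v$ on $L$, define its weighted Lagrange interpolant
$$(\mathcal I_{c,b}\,v)(t)=\sum_{s\in Z}v(s)\frac{W(t)}{W'(s)(t-s)} .$$
It agrees with $v$ at the nodes and has weighted degree less than $|Z|$. The operator $\mathcal I=\mathcal I_{c,b}$ is real, and it fixes every sequence of weighted degree less than $|Z|$.

**Lemma 4.** *For $t\in L$ we have $|W(t)|\le d^Ce^{-d\rho(t)}$ and $|\mathcal Iv(t)|\le d^Ce^{-d\rho(t)}\|v\|_\infty$.*

*Proof.* Every node satisfies $|t|\le b+1/d$, and every other grid point satisfies $|t|\ge\alpha-1/d$. Over a real distance $1/d$, the function $g$ changes by $O(d^{-1}\log d)$. This is clear for $\Psi$, and it holds for the integral because $\sigma$ has bounded density.

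Lemma 3(2) and (5) therefore give the bound on $W(t)$. They also give $|W'(s)|\ge d^{-C}$ and $e^{-d\rho(s)}\ge d^{-C}$ at every node $s$. The bound on $\mathcal Iv$ follows from its formula at the other grid points, and from $\mathcal Iv=v$ at the nodes. ∎

Interpolation reproduces smooth bumps inside $(-b,b)$ with exponentially small error.

**Lemma 5.** *For each $\delta\in(0,1)$ there are $\gamma>0$ and $d_0$ with the following property. Let $d\ge d_0$, $b\le1-c-\delta$ and $|t_0|\le b-2\delta$. Then $v(t)=e^{-d(t-t_0)^2}\mathbf 1_{|t-t_0|\le\delta}$ satisfies $\|\mathcal Iv-v\|_\infty\le e^{-\gamma d}$.*

*Proof.* By Lemma 4 we may replace $v$ by $U(t)=e^{-d(t-t_0)^2}$, at a cost of $d^Ce^{-\delta^2d}$. Put $\epsilon=\delta^3/20$. There is no error at the nodes. For $|t|\ge b+\epsilon$, both $U(t)$ and $\mathcal IU(t)$ are exponentially small, by Lemma 4 and (4).

At any other grid point, the residue theorem gives
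$$U(t)-\mathcal IU(t)=\frac{W(t)}{2\pi\mathrm i}\oint\frac{U(z)}{W(z)(z-t)}\,dz,$$
where the contour bounds the rectangle $|\operatorname{Re}z|\le b+2\epsilon$, $|\operatorname{Im}z|\le\epsilon$. Here $|W(t)|\le d^C$ and $|z-t|\ge\epsilon$. By (5), it suffices to bound
$$-\operatorname{Re}(z-t_0)^2-g(z)$$
on the contour by a negative number that depends only on $\delta$.

Where $|\operatorname{Re}z-t_0|\le\delta$, Lemma 3(3) with $h=\delta/2$ gives the bound $\epsilon^2-\delta\epsilon/4<0$. Elsewhere Lemma 3 gives the bound $\epsilon^2-\delta^2+\rho(b+2\epsilon)$. On $[b,b+2\epsilon]$ we have $\sqrt\Pi\ge\delta/2$, and $\lambda\le2$, so $\rho(b+2\epsilon)\le8\epsilon/\delta=0.4\,\delta^2$. The second bound is thus at most $-\delta^2/2$. ∎

The last tool is a psd diagonal matrix that attains the decay rate of Lemma 4.

**Lemma 6.** *Let $c=0$ and $1/\sqrt2<b<1$. For large $d$ there is a diagonal matrix $D\succeq0$ of trace $1$ whose diagonal has weighted degree at most $2\lfloor d\mu(b)\rfloor$, and*
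$$D_{ii}\ge d^{-C}e^{-d\rho_b(s_i)}\qquad\text{whenever }|s_i|>\alpha .$$

*Proof.* Let $Z_0$ consist of the grid points in $[-\alpha,\alpha]$, with $0$ counted twice if it occurs. Its size is even and at most $\alpha d+2$. Cut each of $[\alpha,b]$ and $[-b,-\alpha]$ into consecutive intervals of $\sigma$-mass $2/d$ and a smaller remainder. Form $Z_1$ by choosing a point from every full interval but one. Put
$$P(t)=\prod_{s\in Z_0}(t-s)\prod_{s\in Z_1}\big((t-s)^2+d^{-2}\big).$$
Its degree is even and at most $2d\mu(b)$. It vanishes at the grid points in $[-\alpha,\alpha]$ and is positive at the others.

Apply (5) to $Z_0$ together with two copies of $Z_1$. At grid points outside $[-\alpha,\alpha]$ this gives $e^{-dg_0}wP=d^{O(1)}e^{-d\rho_b}$. Normalizing the sum of $wP$ to be $1$ gives $D$. ∎

## 4 Gram matrix structure

We can now state the law precisely.

**Theorem 1.** *Let $d\to\infty$, and let $k=k(d)$ and $\eta=\eta(d)\in(0,1]$ satisfy $\log(d/\eta)=o(k^2/d)$. Let $p\in\mathcal K_{d,k}$.*

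1. *If $|\hat p_k|\ge\eta$, then $\operatorname{depth}(p)\ge(1-o(1))\,d\mu(k/d)$.*
2. *If $\min p\ge\eta$, then $\operatorname{depth}(p)\le(1+o(1))\,d\mu(k/d)$.*

Most forms satisfy both hypotheses.

**Corollary 1.** *Suppose that $k^2/(d\log d)\to\infty$, and draw $p$ uniformly from the convex body $\mathcal K_{d,k}$. Then $\operatorname{depth}(p)/(d\mu(k/d))\to1$ in probability.*

The theorem rests on three propositions. The first is the lower bound, which needs no restriction on the harmonic support.

**Proposition 1.** *If $p\in F(2,2d)$ is nonnegative, $\hat p_0=1$ and $\hat p_k\ne0$, then*
$$\operatorname{depth}(p)\ge d\mu(k/d)-1-C\sqrt{\frac{k^2}d\log\frac d{|\hat p_k|}} .$$

*Proof.* Let $m=\operatorname{depth}(p)$ and $\kappa=k/d$. We may assume that $m+1<d\mu(\kappa)$. Define $b\in(0,\kappa)$ by $d\mu(b)=m+1$, and take $Q$ from Lemma 1.

The operator $\mathcal I_{0,b}$ has $2m+2$ nodes, so it fixes the main diagonal of $Q$. That diagonal is nonnegative and sums to $1$. Lemma 4 gives $Q_{ii}\le d^Ce^{-d\rho_b(s_i)}$.

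The function $\rho_b$ is even and convex, and $s_{i+k}-s_i=2\kappa$. Hence $\rho_b(s_i)+\rho_b(s_{i+k})\ge2\rho_b(\kappa)$. Positivity of $Q$ and (4) give
$$|\hat p_k|\le\sum_i\sqrt{Q_{ii}Q_{i+k,i+k}}\le d^Ce^{-d\rho_b(\kappa)}\le d^Ce^{-d(\kappa-b)^2/4}.$$
Finally, $\mu'(t)\le\sqrt2\,t$ on $[0,1]$, so $d\mu(\kappa)-(m+1)\le\sqrt2\,k(\kappa-b)$. Combining the last two estimates proves the claim. ∎

The second proposition is an explicit upper bound. It will handle $k\le d/\sqrt2$.

**Proposition 2.** *Let $p\in\mathcal K_{d,k}$ with $\min p\ge\eta>0$. Put $m_0=d-\sqrt{d^2-k^2}$ and $\Lambda=\log(8d^{3/2}/\eta)$. Then*
$$\operatorname{depth}(p)\le m_0+8\sqrt{m_0\Lambda}+4\Lambda .$$

*Proof.* Put $T=8\sqrt{m_0\Lambda}+4\Lambda$. Then $T\ge4$ and $T^2\ge(4T+64m_0)\Lambda$. We may assume that $m_0+T\le d/2$. Let $m=\lfloor m_0+T\rfloor$.

For $0\le j\le k$, the form $x_1^{d-k}(x_1+\mathrm ix_2)^{k-j}(x_1-\mathrm ix_2)^j$ has squared norm
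$$\binom{2d-2k}{d-k}4^{k-d}\ge\frac1{2\sqrt d}.$$
After normalization, its coordinate vector is $(\xi_{i-j})_i$, where $\xi\in\ell^2(\mathbb Z)$ is the unit vector proportional to $\big(\binom{d-k}r\big)_r$. By Lemma 2, its squared distance from $V_{d,m}$ is at most
$$\varepsilon:=2\sqrt d\,e^{-\Lambda}=\frac{\eta}{4d}.$$

Project this vector onto $V_{d,m}$, and rescale the projection so that its inner product with the original vector is $1$. Extend the resulting real vector $u^{(j)}$ by zero to $\mathbb Z$. Then
$$(u^{(j)}_{j+r})_{r\in\mathbb Z}=\xi+a_j,\qquad a_j\perp\xi,\qquad\|a_j\|^2\le\frac\varepsilon{1-\varepsilon}.$$
The numbers $S_{jj'}=\sum_ru^{(j)}_{j+r}u^{(j')}_{j'+r}=1+\langle a_j,a_{j'}\rangle$ therefore satisfy
$$|S_{jj'}^{-1}-1|\le2\varepsilon\le\frac\eta{k+1}.$$
Take $M$ from (1) and put $X_{jj'}=M_{jj'}/S_{jj'}$. Then $\|X-M\|_F\le\eta/(k+1)$, so $X\succeq0$.

Let $U_r$ be the $(d+1)\times(k+1)$ matrix with $u^{(j)}_{j+r}$ in position $(j+r,j)$ and zeros elsewhere. The matrix $Q=\sum_rU_rXU_r^T$ is psd, and
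$$Q_{i,i+l}=\sum_jX_{j,j+l}\,u^{(j)}_i\,u^{(j+l)}_{i+l}.$$
By (2), this diagonal has weighted degree at most $2m$. Its sum is $\sum_jX_{j,j+l}S_{j,j+l}=\hat p_l$. Lemma 1 applies. ∎

If the projection step is omitted, this construction gives Harris's matrix. So Proposition 2 works by removing a small tail from each of its factors.

For $k>d/\sqrt2$ we instead interpolate each diagonal separately. This does not preserve positivity, and the errors must be absorbed by the main diagonal. The next lemma shows that they decay quickly enough.

**Lemma 7.** *Let $1/\sqrt2<\beta<1$, $0\le c\le1/\beta-1$ and $b=\beta-c$. Then the number $\lambda$ attached to $(c,b)$ satisfies $\lambda\ge1/\beta$, and*
$$2\rho_{c,b}(t)\ge\rho_\beta(t+c)+\rho_\beta(t-c)\qquad(|t|\le1-c).$$

*Proof.* Note that $b\ge\beta+1-1/\beta>0.29$. In Case I, $\lambda\ge\sqrt2>1/\beta$. In Case II, $\lambda=(1-c^2)/(\beta-c)\ge1/\beta$. Also $\lambda\ge2-b$, because $\sigma$ has mass at most $b$.

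Both sides of the claimed inequality are even and vanish on $[0,b]$. Let $b<t<1-c$, and put $y=t+c$ and $y'=t-c$. Then $y'>-\beta$, so it suffices to prove
$$2\phi_{c,b}(t)\ge\phi_\beta(y)+\phi_\beta(y').$$
Write $\Pi=\Pi(t)=(1-y^2)(1-y'^2)$. After applying $\cosh$, this inequality becomes
$$\Pi\cdot\big[\cosh\big(\phi_\beta(y)+\phi_\beta(y')\big)-1\big]\le2\lambda^2(t^2-b^2).\tag{6}$$
Put $a^2=2-\beta^{-2}$. For $\beta\le u<1$, (3) gives
$$(1-u^2)\sinh\phi_\beta(u)=\beta^{-1}\sqrt{u^2-\beta^2},\qquad(1-u^2)\cosh\phi_\beta(u)=u\sqrt{u^2-a^2}.$$

*Suppose first that $y'\ge\beta$.* For $0\le q\le y'$ we have $\sqrt{(y^2-q^2)(y'^2-q^2)}\le yy'-q^2$. Also $(1-yy')^2=\Pi+4c^2$ and $yy'=t^2-c^2$. By the addition formula, the left side of (6) is at most
$$\begin{aligned}yy'(yy'-a^2)+\beta^{-2}yy'-1-\Pi&=4c^2+2\beta^{-2}(t^2-c^2)-2\\&=2\beta^{-2}(t^2-b^2)-4c(\beta^{-1}-c).\end{aligned}$$
Since $\lambda\ge1/\beta$, this proves (6).

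*Suppose now that $y'<\beta$*, so that $\phi_\beta(y')=0$. The expression
$$(1-y^2)\big(\cosh\phi_\beta(y)+1\big)=y\sqrt{y^2-a^2}+1-y^2$$
is nondecreasing in $y$, so it is at least $2(1-\beta^2)$. Use $\cosh\phi-1=\sinh^2\phi/(\cosh\phi+1)$ and $y^2-\beta^2\le(\beta/b)(t^2-b^2)$. The left side of (6) is then at most
$$\frac{(1-y'^2)(t^2-b^2)}{2\beta b(1-\beta^2)}.$$
Since $\lambda\ge2-b$, it remains to check that
$$1-y'^2\le4\beta(1-\beta^2)f(b),\qquad f(b)=b(2-b)^2.\tag{7}$$
The function $f$ is concave on $[0,1]$, with $f(0.29)>0.8$, $f(5/12)>1$ and $f(1)=1$.

If $\beta\le3/4$, the right side of (7) is at least $\frac{21}{16}\cdot0.8>1$.

If $\beta\ge3/4$, then $b\ge5/12$, and the right side is at least $3(1-\beta^2)$. With $c_0=1/\beta-1$ we have $y'\ge\beta-2c_0>0$. Hence
$$1-y'^2\le1-(\beta-2c_0)^2=3(1-\beta^2)-2c_0^2(2-\beta^2),$$
and (7) follows. ∎

**Proposition 3.** *Let $1/\sqrt2<\kappa<\kappa'<1$. There is $\gamma>0$ such that the following holds for large $d$. If $k\le\kappa d$, $p\in\mathcal K_{d,k}$ and $\min p\ge e^{-\gamma d}$, then $\operatorname{depth}(p)\le d\mu(\kappa')$.*

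*Proof.* The sets $\mathcal K_{d,k}$ increase with $k$, so we may take $k=\lfloor\kappa d\rfloor$. Since $2-\kappa^{-2}<\kappa^2$, we may decrease $\kappa'$ until $\alpha':=\sqrt{2-\kappa'^{-2}}<\kappa$. Fix $\beta\in(\kappa,\kappa')$ and put $\delta=\min\{(\beta-\kappa)/2,\,1-\beta\}$.

*Step 1: a smooth psd matrix.* For $r\in\mathbb Z$ let $\tau_r=(2r-d+k)/d$. Let $(\chi_r)$ be the probability vector proportional to $e^{-d\tau_r^2}\mathbf 1_{|\tau_r|\le\delta}$. It is supported in $0\le r\le d-k$, and its normalizing sum is at least $1/2$.

Let $X$ be a Hermitian matrix indexed by $0,\dots,k$, with entries of modulus at most $2$, extended by zero. Define
$$Q^0(X)_{ii'}=\sum_r\chi_rX_{i-r,\,i'-r}.$$
This is an average of shifted copies of $X$, so $Q^0$ preserves the psd order. The matrix $Q^0(I)$ is diagonal. The largest weight $\chi_r$ has $|\tau_r|\le1/d$, and for that $r$ we have $0\le i-r\le k$ whenever $|s_i|\le\alpha'$. Thus
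$$Q^0(I)_{ii}\ge\frac1{d+1}\qquad(|s_i|\le\alpha').\tag{8}$$

*Step 2: lowering the weighted degree.* For $0\le l\le k$, the $l$th diagonal of $Q^0(X)$ is $\sum_{j=0}^{k-l}X_{j,j+l}\,v_{j,l}$, where $v_{j,l}(i)=\chi_{i-j}$. Put $c=l/d$ and $b=\beta-c$. On the grid $L$, the sequence $v_{j,l}$ is a truncated Gaussian as in Lemma 5, multiplied by a factor of at most $2$. Its center $t_0=(2j+l-k)/d$ satisfies $|t_0|\le\kappa-c\le b-2\delta$.

Set
$$\tilde v_{j,l}=\begin{cases}\mathcal I_{c,b}\,v_{j,l},&c\le1/\beta-1,\\ v_{j,l},&c>1/\beta-1.\end{cases}$$
This has weighted degree at most $d(2-1/\beta)=2d\mu(\beta)$. In the first case the reason is that $\lambda\ge1/\beta$. In the second it is that the diagonal has only $d-l+1$ entries.

Let $Q^1(X)$ be the Hermitian matrix obtained by using $\tilde v_{j,l}$ in place of $v_{j,l}$, and let $E=Q^1(X)-Q^0(X)$.

*Step 3: the error.* By Lemma 5 there is $\gamma_1>0$ with $\|\tilde v_{j,l}-v_{j,l}\|_\infty\le2e^{-\gamma_1d}$. On each interpolated diagonal, $v_{j,l}$ is supported where $\rho_{c,b}=0$. Together with Lemmas 4 and 7, these facts give the two bounds
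$$|E_{ii'}|\le d^Ce^{-\gamma_1d},\qquad|E_{ii'}|\le d^Ce^{-d(\rho_\beta(s_i)+\rho_\beta(s_{i'}))/2}.$$

Put $h_i=e^{-d\rho_{\kappa'}(s_i)/2}$. The formula for $\phi$ shows that $\phi_{\kappa'}\le\phi_\beta$. Hence $\rho_\beta(s)-\rho_{\kappa'}(s)$ is nonnegative, and it is at least $\rho_\beta(\kappa')>0$ for $|s|\ge\kappa'$.

Use the first bound when $|s_i|,|s_{i'}|\le\kappa'$, and the second otherwise. We obtain $\gamma_2\in(0,\gamma_1)$, independent of $X$, such that $|E_{ii'}|\le e^{-\gamma_2d}h_ih_{i'}$ for large $d$. By Cauchy–Schwarz,
$$E\succeq-(d+1)e^{-\gamma_2d}\operatorname{diag}(h_i^2).\tag{9}$$

*Step 4: an exact certificate.* Put $\gamma=\gamma_2/2$ and $\eta=e^{-\gamma d}$. Take $M$ from (1). The real numbers
$$S_{j,j+l}=S_{j+l,j}=\sum_i\tilde v_{j,l}(i)$$
equal $1+O(de^{-\gamma_1d})$. Let $X$ be the entrywise quotient of $M-\frac\eta{2(k+1)}I$ by $S$. For large $d$, its entries have modulus at most $2$, and $X\succeq\frac\eta{4(k+1)}I$.

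Take $D$ from Lemma 6 with $b=\kappa'$, and set
$$Q=Q^1(X)+\tfrac\eta2D .$$
By the choice of $S$, the matrix $Q$ represents $p$. For large $d$, its diagonals have weighted degree at most $2\lfloor d\mu(\kappa')\rfloor$. By (8) and Lemma 6,
$$Q^0(X)+\tfrac\eta2D\succeq d^{-C}\eta\operatorname{diag}(h_i^2).$$
This dominates the error in (9) for large $d$. So $Q\succeq0$, and Lemma 1 applies. ∎

*Proof of Theorem 1.* We have $\kappa^2/2\le\mu(\kappa)\le\kappa^2$, so $d\mu(k/d)$ has order $k^2/d$ and tends to infinity. Part 1 follows from Proposition 1.

For part 2, it suffices to consider subsequences along which $k/d\to\kappa_*$. If $\kappa_*\le1/\sqrt2$, then $m_0\sim d\mu(k/d)$ and $\Lambda=o(m_0)$, so Proposition 2 applies. If $1/\sqrt2<\kappa_*<1$, apply Proposition 3 with $\kappa_*<\kappa<\kappa'$ and let $\kappa'$ decrease to $\kappa_*$. If $\kappa_*=1$, use $\operatorname{depth}(p)\le d/2$. ∎

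*Proof of Corollary 1.* Take $\eta=d^{-2}$. The body $\mathcal K_{d,k}$ has dimension $2k$. Its subset $\{\min p\ge\eta\}$ is a homothetic copy with ratio $1-\eta$, so it has probability at least $1-2k\eta$.

The coordinate $\operatorname{Re}\hat p_k$ takes the values $\pm1/2$ at $1\pm\cos2k\theta$. Any slice at an intermediate value spans two cones with these apexes, of total height $1$, inside the body. So the density of $\operatorname{Re}\hat p_k$ is at most $2k$ there, and $|\hat p_k|<\eta$ has probability at most $4k\eta$. Both parts of Theorem 1 therefore apply with probability at least $1-6/d$. ∎

We close with two examples. The first illustrates the theorem, and the second shows why a lower bound on $\min p$ is needed.

**Example 1.** Let $p$ be the form of degree $2d$ that equals $1+\frac12\cos2k\theta$ on the circle. Both hypotheses hold with $\eta=1/4$.

| $k$ | Bound on the depth from Harris's construction | Asymptotic depth |
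|---|---|---|
| $d^{2/3}$ | $d^{2/3}$ | $\frac12d^{1/3}$ |
| $d/2$ | $d/2$ (all components) | $(1-\frac{\sqrt3}2)d\approx0.134\,d$ |
| $4d/5$ | $d/2$ (all components) | $3d/8$ |

In the last row Proposition 2 gives only $2d/5$, so the second construction is needed.

**Example 2.** Let $k\le d/2$, $0\le\eta<1$ and
$$p=x_2^{2k}(x_1^2+x_2^2)^{d-k}+\eta\,(x_1^2+x_2^2)^d .$$
We claim that $\operatorname{depth}(p)=k$ for $\eta=0$, and that for $\eta>0$
$$\operatorname{depth}(p)\ge k\Big(1-\frac{Cd}{\log(1/\eta)}\Big).\tag{10}$$

Suppose that $p$ has depth $m<k$, and let $A_{ij}=\langle a_i,a_j\rangle$ be a corresponding psd Gram matrix in the monomial basis. Then $|\sum_ia_it^i|^2=p(1,t)$. Choose $h\in(0,1)$ with $h^{2k}\ge\eta$. We have $p(1,t)\le2^{d+1}$ on $[-1,1]$ and $p(1,t)\le2^{d+1}h^{2k}$ on $[-h,h]$.

A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ has coefficients at most $C^d$. Hence $|a_i|\le C^d\min\{1,h^{k-i}\}$, and so
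$$|A_{i,2k-i}|\le C^dh^{k-m}\qquad\text{for }i\le m\text{ and for }i\ge2k-m.$$

The calculation in Lemma 1, done in the monomial basis, shows that $\Omega$ takes differences along antidiagonals. Thus $A_{i,2k-i}/\big(\binom di\binom d{2k-i}\big)$ is a polynomial in $i$ of degree at most $n=2m+1$. Interpolate it at the $2m+2$ indices above. On $[0,2k]$ the Lagrange basis polynomials are bounded by $(4k)^n/n!\le e^{4k}$. So the displayed bound holds for all $0\le i\le2k$, with a larger $C$.

These entries sum to the coefficient of $t^{2k}$ in $p(1,t)$, which is at least $1$. Therefore $1\le C^dh^{k-m}$. Taking $h^{2k}=\eta$ gives (10). For $\eta=0$, letting $h\to0$ gives a contradiction, and the upper bound $k$ is Harris's.

Now take $\eta=e^{-C'd}$ with $C'$ large. The depth is at least $0.9k$, whereas $d\mu(k/d)<k/2$. So when $k/d$ tends to a limit in $(0,1/2]$, the condition $\log(1/\eta)=o(d)$ in Theorem 1(2) cannot be relaxed to $O(d)$.

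## 5 Conclusion

Under the conditioning hypotheses of Theorem 1, the harmonic degree of a binary form determines to leading order how many leading $SL(2)$ components a psd Gram matrix needs. Three questions remain open here. We have not found the sharp depth when $k^2/d$ is at most of order $\log(d/\eta)$; there Proposition 2 gives the bound $O(\log(d/\eta))$. We have not determined how many components below the depth can be made to vanish. We also do not know whether the same function $\mu$ governs sums of squares in more variables.
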